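# CERTIFYING THE ERROR OF A DENSITY ESTIMATOR WHEN APPLYING IMPORTANCE SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Importance sampling (IS) can sharpen a kernel density estimator at one point, but it does not lower the asymptotic mean integrated square error (MISE). We show that the pointwise gain has another global use: it lets a simulation measure the error of a density estimate, bias included. For any IS schemes with unbiased weights and a nonnegative kernel, we give a finite-sample confidence bound for the $L^1$ distance to the kernel-smoothed output density. It needs no smoothness or variance conditions, and its expected cost is a constant multiple of that of one pointwise estimator.

We then consider periodic Hölder densities and sequential self-normalized IS with weights constant on windows of width $\eta$. We find the smallest certifiable $L^p$ error up to constants for $p=2$, up to a logarithmic factor for $1\le p<2$, and up to constants for $2<p<\infty$ with unrestricted weights. For $1\le p\le2$ and $n$ runs, confidence sets that are honest for smoothness $s$ and rate optimal up to smoothness $t$ exist if and only if $\eta=O(n^{-(t-2s)/(s(2t+1))})$. Crude Monte Carlo requires $t\le 2s$. In contrast, none of these sequential schemes improves even the constant in the minimax MISE over a Sobolev ball of order above $1/2$.

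## 1 INTRODUCTION

Nakayama (2011) studies IS kernel estimators of the density $f$ of a simulation output and reaches two conclusions. At a point $y$, the asymptotic variance is proportional to the likelihood ratio at $y$, so a change of measure that favors $y$ can reduce it greatly. For the whole density, IS can only increase the asymptotic MISE relative to crude Monte Carlo (CMC). This leaves open whether the pointwise gain is worth anything when the whole density is of interest.

A simulation should deliver an error bar along with an estimate. For densities this is hard because the bias is unknown. Nakayama's confidence interval removes the bias by undersmoothing, which excludes the optimal bandwidth. Under CMC the obstacle is intrinsic (Low 1997). For example, an $L^2$ confidence set that is valid for all densities of smoothness $s$ can shrink at the optimal rate for smoothness $t$ only if $t\le2s$ (Robins and van der Vaart 2006; Bull and Nickl 2013). Later simulation research has lowered the MISE by exploiting the structure of the model (Ben Abdellah et al. 2021; L'Ecuyer, Puchhammer, and Ben Abdellah 2022). Our goal is instead to measure the error of a given estimate.

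We show that the pointwise gain from IS is what overcomes the obstacle. Our first result expresses an $L^1$ error as the survival probability of a random walk driven by IS weights. Most walks end quickly, so checking the whole density costs about as much as estimating it at one point. For periodic Hölder densities and self-normalized IS, we also prove a converse: up to a logarithmic factor, the smallest certifiable $L^1$ error equals the optimal pointwise error. In the same setting we obtain exact rates in $L^2$ and, with unrestricted weights, in $L^p$ for $p>2$. We also find how strong the change of measure must be for adaptive confidence sets to exist when $p\le2$.

The closest earlier work concerns discrete problems. Canonne, Ron, and Servedio (2015), Falahatgar et al. (2015), and Narayanan (2021) use conditional samples to test a discrete distribution at a cost that does not grow with its domain. We share their idea of checking random points. Lee and Valiant (2021) use early-stopped random walks to count coins whose biases are separated by a known gap. Jamieson, Haas, and Recht (2016) search for a biased coin with unknown parameters, with bounds that are tight up to logarithms. To our knowledge, the bound for arbitrary weights, the dependence on window width, the necessity of a logarithm in $L^2$, and the adaptation ranges below are new.

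Section 2 sets up the sampling models. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the appendix.

## 2 BACKGROUND

### 2.1 IS Kernel Estimators

Let the kernel $k$ be a probability density. For a bandwidth $h>0$, put $k_h(x)=k(x/h)/h$ and $f_h=k_h*f$. Suppose that for each $y$ we have an IS scheme aimed at $y$. A *run* of it produces an output $X$ and a likelihood ratio $L\ge0$, which may depend on all of the simulation's inputs. Let $W_y=L\,k_h(y-X)$.

**Assumption A1** The law of $W_y$ is measurable in $y$, and $E[W_y]=f_h(y)$.

Let $S_y(t)$ be the sum of independent copies of $W_y$, one for each arrival in $[0,t]$ of a unit-rate Poisson process. Then $S_y(t)/t$ is the IS kernel estimator that spends an average of $t$ runs on the single point $y$. Its mean absolute deviation, integrated over $y$, is

$$e(t)=\int E\left|\frac{S_y(t)}{t}-f_h(y)\right|dy\ \le\ t^{-1/2}\int (E[W_y^2])^{1/2}\,dy. \tag{1}$$

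### 2.2 Sequential IS Schemes

Optimality requires a class of competing schemes. For this purpose we take $f$ to be a periodic density on $[0,1)$, which avoids boundary corrections. Fix $\eta\in\{1,1/2,1/4,\ldots\}$, and call the dyadic intervals of length $\eta$ *windows*.

An *$\eta$-scheme* makes $n$ runs. Before run $t$, it uses the earlier outputs and any auxiliary randomness to choose a positive function $w_t$ that is constant on each window. It then observes $X_t$ with density

$$g_t=\frac{w_tf}{\int w_tf}. \tag{2}$$

For $\eta=0$ we allow any measurable $w_t$ bounded away from $0$ and $\infty$. Thus $\eta=1$ is CMC, and $\eta$ measures how finely IS can steer the output.

The likelihood ratio in (2) is known only up to a constant, as in self-normalized IS. Some such restriction is needed, since knowing $\int wf$ for every $w$ would determine $f$ without simulation.

### 2.3 Certificates and Confidence Sets

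Fix $s>0$, $R>1$, $1\le p<\infty$, $0<\alpha\le1/4$, and $0<\varepsilon\le1$. Let $H(s)$ be the set of periodic densities $f\le R$ whose derivative of order $j=\lceil s\rceil-1$ satisfies $|f^{(j)}(x)-f^{(j)}(y)|\le R|x-y|^{s-j}$.

Let $\tilde f$ be a given density, such as an estimate from an independent experiment, and let $D=\|f-\tilde f\|_p$. A statistic $U$ is a *certificate with slack $\rho$* if

$$P_f\big(D\le U\le(1+\varepsilon)D+\rho\big)\ge1-\alpha\quad\text{for all } f\in H(s). \tag{3}$$

Define $\rho_{n,p}(\eta)$ as the infimum of those $\rho$ for which every $\tilde f\in H(s)$ has such a certificate from an $\eta$-scheme with $n$ runs.

Confidence sets $\mathcal C_n$ are *honest* if $P_f(f\in\mathcal C_n)\ge1-\alpha$ for all $f\in H(s)$ and all large $n$. They *adapt up to $t\ge s$* if, for some constant $C$ and all large $n$,

$$P_f\big(\operatorname{diam}_p\mathcal C_n\le Cn^{-u/(2u+1)}\big)\ge1-\alpha$$

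for all $u\in[s,t]$ and $f\in H(s)\cap H(u)$. Here $\operatorname{diam}_p$ is the $L^p$ diameter.

## 3 CERTIFYING A DENSITY ESTIMATOR WITH IS

### 3.1 A Finite-Sample Bound for Arbitrary Weights

We begin in the setting of Section 2.1. Choose a horizon $m>0$ and an integer $K\ge1$.

A *trial* draws $Y$ from $\tilde f$ and simulates $S_Y(t)$ forward in time. It is abandoned as soon as $S_Y(t)>t\tilde f(Y)$, and it *survives* if it reaches time $m$.

Perform independent trials until $K$ have survived. Let $G$ be a sum of independent standard exponentials, one for each trial performed. Write $\gamma_\beta$ for the $\beta$-quantile of the gamma distribution with shape $K$ and scale $1$.

**Theorem 1** Suppose Assumption A1 holds and $\tilde f$ is a probability density. Let $D_h=\|\tilde f-f_h\|_1$ and $U=2\gamma_{1-\alpha}/G$. Then

$$P(D_h\le U)\ge1-\alpha,\qquad P\left(U\le\frac{\gamma_{1-\alpha}}{\gamma_\alpha}\big(D_h+e(m)\big)\right)\ge1-\alpha,$$

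and the expected total number of runs is at most $17Km$.

The factor $\gamma_{1-\alpha}/\gamma_\alpha$ is $1+O(K^{-1/2})$. The term $e(m)$ is the error that would remain if every point received its own $m$ runs. Poor IS schemes make $U$ conservative, but the coverage and the cost bound still hold, even if the weights have infinite variance.

Adding a known bound on $\|f-f_h\|_1$ to $U$ gives a confidence bound for $\|\tilde f-f\|_1$. The bandwidth $h$ is unrelated to any bandwidth used to build $\tilde f$. With good IS it can be so small that a very crude bound suffices.

**Example 1** Suppose $X=\phi(V,V')$, where $V$ is uniform on $(0,1)$ and independent of the other inputs $V'$. Assume only that $\phi$ can be evaluated and that, for a known $B$,

$$\phi(v_2,v')-\phi(v_1,v')\ge(v_2-v_1)/B\quad\text{for } v_2>v_1.$$

The activity network in Nakayama (2011) has this form, with $V$ generating the sum of the five activity times by inversion.

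Take the uniform kernel on $[-1,1]$ and $h\le1/(4B)$. Given $V'$, the set $\{v:|\phi(v,V')-y|\le h\}$ is an interval of length at most $2hB$. Bisection finds an interval $J\subset(0,1)$ of length at most $4hB$ containing it, using $\lceil\log_2(1/(2hB))\rceil$ evaluations. In the spirit of Hong and Liu (2010), sample $V$ uniformly from $J$ and set $L=|J|$. Then A1 holds and $W_y\le2B$, so (1) gives

$$e(m)\le(2B/m)^{1/2}\int f_h^{1/2}.$$

Suppose $f$ has known bounded support and satisfies a known Hölder condition of any order $s\le1$. With $h=m^{-1/(2s)}$, an expected $O(m\log m)$ evaluations of $\phi$ certify the $L^1$ error of any density $\tilde f$ with slack $O(m^{-1/2})$, whatever the number of inputs.

### 3.2 Optimal Slack

We now turn to the schemes of Section 2.2. The constants below, including those implied by $\asymp$, depend only on $s,R,p,\alpha,\varepsilon$.

**Theorem 2** The following hold for all sufficiently large $n$, uniformly in $\eta$.

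(a) If $1\le p<2$, then

$$c\left[n^{-1/2}+\frac{(\eta/n)^{s/(2s+1)}}{(\log n)^{4/(2-p)}}\right]\le\rho_{n,p}(\eta)\le C\left[n^{-1/2}+(\eta/n)^{s/(2s+1)}\right].$$

(b) If $p=2$, then

$$\rho_{n,2}(\eta)\asymp\left(\frac{\log n}{n}\right)^{1/2}+\left(\frac{\sqrt\eta}{n}\right)^{2s/(4s+1)}.$$

(c) If $2<p<\infty$, then $\rho_{n,p}(0)\asymp n^{-(s+1/p)/(2s+1)}$.

The upper bound in (a) is also the minimax rate at which an $\eta$-scheme can estimate $f$ at one point; see the end of Section A.3. So, up to the logarithm, IS improves $L^1$ certification by exactly as much as it improves pointwise estimation.

At $\eta=1$, part (b) gives the CMC testing rate of Ingster (1987). Once $\eta\le n^{-1/(2s)}$, the rates in (a) and (b) no longer depend on $s$. The logarithm in (b) arises because an $L^2$ error of a given size can be spread over logarithmically many different fractions of the domain. No scheme can check all of these for the price of one.

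For $p\le2$, the proofs of the upper bounds need only $0\le\tilde f\le R$. They therefore apply to nonsmooth estimates such as histograms.

### 3.3 Adaptive Confidence Sets

**Theorem 3** Let $0<s\le t<\infty$.

(a) If $1\le p\le2$, then $\eta_n$-schemes can produce honest confidence sets that adapt up to $t$ if and only if

$$\eta_n=O\big(n^{-(t-2s)/(s(2t+1))}\big). \tag{4}$$

(b) If $2<p<\infty$, then $0$-schemes can produce such sets if and only if

$$t\le\frac{ps+1}{p-2}.$$

For CMC, (4) reduces to the known condition $t\le2s$. Windows of width $O(n^{-1/(2s)})$ permit adaptation up to any fixed $t$.

As an intermediate case, suppose we want coverage for all densities in $H(1/2)$, together with diameter $O(n^{-2/5})$ for those also in $H(2)$. Then windows of width $O(n^{-2/5})$ are necessary and sufficient.

### 3.4 Minimax MISE

These improvements do not come from estimating $f$ better. Let $\Sigma(s,Q)$ be the set of periodic densities whose Fourier coefficients satisfy $\sum_j|2\pi j|^{2s}|c_j|^2\le Q$.

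**Theorem 4** Let $s>1/2$ and $Q>0$. Taking the infimum over all $0$-schemes with $n$ runs and all estimators,

$$\inf\sup_{f\in\Sigma(s,Q)}E_f\|\hat f-f\|_2^2\ \sim\ \big(Q(2s+1)\big)^{1/(2s+1)}\left(\frac{s}{\pi(s+1)n}\right)^{2s/(2s+1)}$$

as $n\to\infty$, and CMC attains this value asymptotically.

The constant is that of Efroimovich and Pinsker (1982) for CMC, and Efromovich (2004) treats a fixed biasing function. Theorem 4 shows that, in the minimax sense, Nakayama's negative conclusion extends to all estimators and all sequential changes of measure of the form (2).

## 4 CONCLUDING REMARKS

Self-normalized IS does not reduce the minimax MISE to first order. It does make the error of a density estimate measurable, to an extent governed by how finely it can steer the output.

Three limits should be noted. Theorem 2(a) leaves a logarithmic gap when $\eta>n^{-1/(2s)}$. For $p>2$ we have settled only the case $\eta=0$. Finally, Theorems 2–4 count each draw from (2) as one run, whereas the actual cost of a sharp change of measure depends on the model. Example 1 gives a class of models in which the IS needed for Theorem 1 has only logarithmic overhead.

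## A PROOFS

### A.1 Proof of Theorem 1

We use the ballot theorem (Takács 1967). If $S$ is a compound Poisson process with nonnegative jumps and $c>0$, then

$$P(S(u)\le cu\text{ for all }u\le t)=E\big[(1-S(t)/(ct))_+\big].$$

Hence the probability that a trial lasts until time $t$ is

$$q(t)=\int E\left[\Big(\tilde f(y)-\frac{S_y(t)}t\Big)_+\right]dy=\frac12\int E\left|\tilde f(y)-\frac{S_y(t)}t\right|dy.$$

The second equality holds because $\tilde f$ and $f_h$ both integrate to $1$. Jensen's inequality and the triangle inequality give

$$D_h\le2q(t)\le D_h+e(t),\qquad e(t)\le 2q(t)+D_h\le4q(t). \tag{5}$$

Write $q=q(m)>0$. Thinning a Poisson process shows that $qG$ has the gamma distribution with shape $K$; this device is due to Huber (2017). Both probability statements now follow from (5).

To bound the cost, fix $y$ and $t\le m$, and put $j=\lfloor m/t\rfloor\ge m/(2t)$. Let $\xi_1,\ldots,\xi_j$ be the centered increments of $S_y$ over consecutive intervals of length $t$, and let $\sigma_i$ be independent random signs. Apply in turn Jensen's inequality, symmetrization, Khinchin's inequality with constant $1/\sqrt2$ (Szarek 1976), and the Cauchy–Schwarz inequality:

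$$E|S_y(m)-mf_h(y)|\ge E\Big|\sum_i\xi_i\Big|\ge\frac12E\Big|\sum_i\sigma_i\xi_i\Big|\ge\frac{E(\sum_i\xi_i^2)^{1/2}}{2\sqrt2}\ge\frac14\sqrt{\frac mt}\,E|\xi_1|.$$

Integrating over $y$ yields $e(t)\le4(m/t)^{1/2}e(m)$.

By optional stopping, the expected number of runs in a trial equals its expected duration. By (5), this is

$$\int_0^mq(t)\,dt\le\frac m2\big(D_h+8e(m)\big)\le17mq.$$

The expected number of trials is $K/q$, so Wald's identity completes the proof. ∎

### A.2 Upper Bounds in Theorem 2

Define a local error and a cost function by

$$z(y)=|f(y)-\tilde f(y)|,\qquad \kappa(a)=a^{-2}+\eta a^{-2-1/s}.$$

There is one exception. If $p=2$ and $\eta>0$, let $z(y)$ be the root mean square of $f-\tilde f$ over the window containing $y$, and let $\kappa(a)=a^{-2}+\eta^{1/2}a^{-2-1/(2s)}$. In all cases $\int z^p=D^p$ and $z\le R$.

**Lemma 1** For each $y$ and each $a>0$ in a fixed bounded range, $C\kappa(a)$ runs of an $\eta$-scheme suffice to estimate $z(y)$ within $a$ with probability at least $3/4$.

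*Proof.* For a dyadic interval $I$ with $|I|\ge\eta$, use the weight $w=1+\mathbf 1_I/|I|$. Then $\omega=\int wf$ lies in $[1,1+R]$. For any function $u$ supported on $I$,

$$E\left[\frac{u(X)}{w(X)}\right]=\frac1\omega\int uf,\qquad E\left[\frac{u^2(X)}{w^2(X)}\right]\le R|I|\int u^2. \tag{6}$$

Also $1/w(X)$ lies in $[0,1]$ and has mean $1/\omega$. Inverting its average over $m$ runs and truncating to $[1,1+R]$ gives $\hat\omega$ with $E(\hat\omega-\omega)^2\le C/m$.

First consider the pointwise definition of $z$. Let $J\subset I$ be the dyadic intervals containing $y$ with lengths $b$ and $\max(b,\eta)$. Let $u$ vanish outside $J$ and, on $J$, be the polynomial of degree less than $s$ satisfying $\int uP=P(y)$ for all such polynomials $P$. Then $|u|\le C/b$, and Taylor's theorem gives $|\int uf-f(y)|\le Cb^s$.

By (6), $\hat\omega$ times the average of $u(X)/w(X)$ estimates $f(y)$ with mean square error at most $C(b^{2s}+|I|/(mb))$. Take $b\asymp a^{1/s}$ with a small constant and $m\asymp a^{-2}|I|/b$ with a large one. Then $m\le C\kappa(a)$, and Chebyshev's inequality gives the claim.

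In the exceptional case, let $I$ be the window containing $y$ and work in $L^2(I,dx/|I|)$. Let $\Pi$ project onto piecewise polynomials of degree less than $s$ on $M=\lceil C\eta a^{-1/s}\rceil$ equal pieces, so that $\|f-\Pi f\|\le a/3$.

Let $(u_j)$ be an orthonormal basis of this space, extended by zero outside $I$, and let $\xi$ have coordinates $u_j(X)/(|I|w(X))$. By (6), $E\xi$ is the coefficient vector of $\Pi f/\omega$. The covariance matrix of $\xi$ has dimension $O(M)$ and norm at most $R$.

Let $\bar\xi$ and $\bar\xi'$ be averages over two fresh batches of $m$ runs, and let $v$ be the coefficient vector of $\Pi\tilde f$. Set

$$T=\langle\hat\omega\bar\xi-v,\ \hat\omega\bar\xi'-v\rangle,\qquad\mu=|\hat\omega E\xi-v|.$$

Given $\hat\omega$, the statistic $T$ has mean $\mu^2$ and variance at most $C(\mu^2/m+M/m^2)$. Hence $|T_+^{1/2}-\mu|\le CM^{1/4}m^{-1/2}$ with probability at least $7/8$.

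Estimate $z(y)$ by $(T_++\|\tilde f-\Pi\tilde f\|^2)^{1/2}$. With $\mu^2$ in place of $T_+$, this expression equals $\|(\hat\omega/\omega)\Pi f-\tilde f\|$, which is within $R|\hat\omega-\omega|+a/3$ of $z(y)$. Thus $m\asymp a^{-2}M^{1/2}\le C\kappa(a)$ suffices. ∎

Now define

$$\Lambda(\delta)=\begin{cases}\delta^{-2}+\eta\delta^{-2-1/s},&p<2,\\ \delta^{-2}\log(2+1/\delta)+\eta^{1/2}\delta^{-2-1/(2s)},&p=2,\\ \delta^{-p(2s+1)/(ps+1)},&p>2,\ \eta=0.\end{cases}$$

In each case $\delta^2\Lambda(\delta)$ is nonincreasing.

**Lemma 2** Let $\tau,\beta\in(0,1/2)$ and $\delta\in(0,R]$. There is a procedure that uses at most $C_\tau\beta^{-2}\Lambda(\delta)$ runs and, whenever $D\le\delta$, estimates $D$ within $4\tau\delta$ with probability at least $1-2\beta$.

*Proof.* Assume $D\le\delta$. We first choose a bound $A\ge\delta$ on $z$. For $p\le2$, take $A=R$. For $p>2$, the function $u$ from Lemma 1 and Hölder's inequality give

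$$\|f-\tilde f\|_\infty\le C(b^s+b^{-1/p}\delta)$$

for every dyadic $b\le1$. So we may take $A=C\delta^{ps/(ps+1)}$.

Put $a_j=\tau\delta(1+\tau)^j$ for $j=0,\ldots,J$, where $J$ is the first index with $a_J\ge A$. Summing geometric series, and using $J\le C_\tau\log(2+1/\delta)$ when $p=2$, we get

$$\sum_{j=1}^J(a_j/\delta)^p\kappa(a_j)\le C_\tau\Lambda(\delta). \tag{7}$$

*A test for each level.* To test a point $y$ at level $j\ge1$, apply Lemma 1 repeatedly with accuracy $(a_j-a_{j-1})/3$. A walk starts at $0$. It moves up when the estimate exceeds $(a_{j-1}+a_j)/2$ and down otherwise. Accept $y$ if the walk reaches $l_j=\lceil(p+1)j\rceil$ before $-l_0$, where $l_0=\lceil\log_3(1/\tau)\rceil$. The gambler's-ruin formulas give the following.

- If $z(y)\ge a_j$, the acceptance probability is at least $1-\tau$.
- If $z(y)\le a_{j-1}$, the acceptance probability is at most $3^{-l_j}$, and the expected number of steps is at most $2l_0$.
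- For every $y$, the expected number of steps is at most $(l_0+l_j)^2$.

For uniform $Y$, Markov's inequality gives $P(z(Y)>a_{j-1})\le(\delta/a_{j-1})^p$, which decays geometrically in $j$. Testing a uniform point therefore takes at most $C_\tau\kappa(a_j)$ runs on average.

*The estimator.* At level $j$, test $\lceil N(a_j/\delta)^p\rceil$ independent uniform points, where $N=3^p/(\tau^{2p}\beta)$. Let $\hat q_j$ be the fraction accepted, and set

$$\hat Q=\sum_{j=1}^J(a_j^p-a_{j-1}^p)\hat q_j.$$

Telescoping and the acceptance bounds give

$$(1-\tau)\left(\frac{D^p}{(1+\tau)^p}-a_0^p\right)\le E\hat Q\le(1+\tau)^pD^p+\sum_{j\ge1} a_j^p3^{-l_j}\le(1+\tau)^pD^p+a_0^p.$$

Hence $|(E\hat Q)^{1/p}-D|\le3\tau\delta$. Also

$$\operatorname{Var}\hat Q\le\delta^pE\hat Q/N\le\beta(\tau\delta)^{2p}.$$

Since $|x^{1/p}-y^{1/p}|\le|x-y|^{1/p}$, Chebyshev's inequality gives $|\hat Q^{1/p}-D|\le4\tau\delta$ with probability at least $1-\beta$.

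By (7), the expected cost is at most $C_\tau\beta^{-1}\Lambda(\delta)$. If the cost reaches $1/\beta$ times this bound, stop and return $0$. By Markov's inequality, this adds at most $\beta$ to the failure probability. ∎

**Lemma 3** For $\rho\in(0,R]$, there is a certificate with slack $\rho$ that uses at most $C\alpha^{-2}\Lambda(\rho)$ runs, where $C$ does not depend on $\alpha$.

*Proof.* Put $\delta_i=2^{-i}R$, and let $i_*$ be the first index with $\delta_{i_*}\le\rho$. For $i=0,1,\ldots$, apply Lemma 2 with

$$\delta=\delta_i,\qquad\tau=\varepsilon/32,\qquad\beta=\frac{\alpha}{4(i_*-i+1)^2}.$$

Let $U_i$ be the resulting estimate plus $\varepsilon\delta_i/8$. Continue if $i<i_*$ and $U_i\le\delta_{i+1}$. Otherwise return $U=U_i$.

Initially $D\le\delta_0$. If $D\le\delta_i$ and stage $i$ succeeds, then $D\le U_i\le D+\varepsilon\delta_i/4$, so continuing implies $D\le\delta_{i+1}$. Thus all executed stages succeed with probability at least $1-\alpha$.

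On that event, stopping at $i<i_*$ implies $D>\delta_i/4$, and so $U\le(1+\varepsilon)D$. Stopping at $i_*$ gives $U\le D+\rho$. The cost is at most

$$C\alpha^{-2}\sum_{l\ge0}(l+1)^44^{-l}\Lambda(\delta_{i_*})\le C\alpha^{-2}\Lambda(\rho).\qquad∎$$

Each upper rate $r_n$ in Theorem 2 satisfies $\Lambda(r_n)\le Cn$. Taking $\rho$ to be a large multiple of $r_n$ proves the upper bounds.

### A.3 Lower Bounds in Theorem 2

Write $P_0$ and $E_0$ for probability and expectation when $f\equiv1$. Normalize $w_t$ so that $\int w_t=1$, and write $w_t[u]=\int w_tu$. If $\eta>0$, then $w_t\le1/\eta$.

For a density $f=1+\theta$ with $|\theta|\le1/2$, attach to run $t$ a conditionally independent exponential variable $T_t$ with rate $1+w_t[\theta]$. This can only add information. The likelihood ratio with respect to $P_0$ becomes

$$\prod_{t=1}^n(1+\theta(X_t))\exp(-T_tw_t[\theta]). \tag{8}$$

Let $\chi(x)=x-\log(1+x)$. We have $\chi(x)\le x^2$ for $x\ge-1/2$, and $\chi(x)\ge x^2/4$ for $-1<x\le1$. Thus the Kullback–Leibler divergence satisfies

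$$\mathrm{KL}(P_0\|P_f)=E_0\sum_tw_t[\chi(\theta)]\le E_0\sum_tw_t[\theta^2]. \tag{9}$$

Fix a smooth $\psi$ supported in $(0,1)$, odd about $1/2$, with $\|\psi\|_\infty=1$. For $M$ bins of width $b=1/M$, put $\psi_i(x)=\psi(Mx-i)$. There is $c_0\in(0,1/2]$ such that

$$f_v=1+a\sum_{i=0}^{M-1}v_i\psi_i\in H(s)\quad\text{whenever } |v_i|\le1\text{ and } 0\le a\le c_0b^s.$$

**Lemma 4** Let $r_n$ be any of the following:

- (i) $n^{-1/2}$;
- (ii) $n^{-(s+1/p)/(2s+1)}$;
- (iii) $(\sqrt\eta/n)^{2s/(4s+1)}$;
- (iv) $(\log n/n)^{1/2}$, when $p=2$.

There is $c_1>0$ such that, for large $n$, no honest confidence set from an $\eta$-scheme satisfies $P_0(\operatorname{diam}_p\mathcal C_n<c_1r_n)\ge1-\alpha$.

*Proof.* Otherwise, the event $\{1\in\mathcal C_n,\ \operatorname{diam}_p\mathcal C_n<c_1r_n\}$ has $P_0$-probability at least $1/2$. Its probability is at most $1/4$ under any $f\in H(s)$ with $\|f-1\|_p\ge c_1r_n$. By Pinsker's inequality, it suffices to find a prior that gives such densities probability $1-o(1)$ and whose mixture law $\bar P$ satisfies $\mathrm{KL}(P_0\|\bar P)\le1/10$. Below, $c$ is a small constant.

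(i) Take $M=1$, $v_0=1$, and $a=cn^{-1/2}$, and apply (9).

(ii) Take $M=\lceil n^{1/(2s+1)}\rceil$ and $a=cb^s$. By (9), the divergences for the $M$ densities $1+a\psi_i$ sum to at most $na^2$. One of them is therefore at most $na^2b\le c^2$. Its distance from $1$ is $ab^{1/p}\|\psi\|_p\asymp r_n$.

(iii) If $\eta<n^{-1/(2s)}$, then (i) applies. Otherwise, let $b$ be the largest dyadic length not exceeding $(\sqrt\eta/n)^{2/(4s+1)}$, so that $b\le\eta$. Take $a=cb^s$ and independent random signs $v_i$. Then $\|f_v-1\|_p=a\|\psi\|_p\asymp r_n$.

Each $w_t$ is constant on bins and $\psi$ is odd, so $w_t[\psi_i]=0$. For the same reason,

$$Y_i(t)=\sum_{u\le t}\operatorname{artanh}(a\psi_i(X_u))$$

is a $P_0$-martingale, and $\sum_iE_0Y_i^2(t)\le4a^2n$. Run $t$ multiplies the mixture likelihood ratio by

$$1+a\sum_i\tanh(Y_i(t-1))\psi_i(X_t).$$

Since $w_t[\psi_i^2]\le b/\eta$, we obtain

$$\mathrm{KL}(P_0\|\bar P)\le\frac{a^2b}{\eta}\sum_t\sum_iE_0Y_i^2(t-1)\le\frac{4a^4n^2b}{\eta}\le4c^4.$$

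(iv) Let $r^2=c\log n/n$ and $M=\lceil n^{1/(4s+2)}\rceil$. Let $\mathcal J$ be the set of integers $j$ with $M^{1/4}\le4^j\le M^{1/2}$, so that $|\mathcal J|\asymp\log n$.

For $j\in\mathcal J$, take $a=a_j=2^jr$ and independent Bernoulli variables $v_i$ with mean $q_j=4^{-j}$. Uniformly in $j$, we have $a_j=o(M^{-s})$ and $a_j=o(n^{-1/4})$. Since $Mq_j\to\infty$, we also have $\|f_v-1\|_2^2\ge r^2\|\psi\|_2^2/2$ with probability $1-o(1)$. We show that one of these priors has small divergence.

Fix $j$, and let $Z_i(t)$ be the product (8) for $\theta=a_j\psi_i$ through run $t$. It is a mean-one $P_0$-martingale. Write $Z_i=Z_i(n)$. Because the supports are disjoint, the mixture likelihood ratio is $\prod_i(1+q_j(Z_i-1))$. Split according to whether $Z_i\le2$ and apply (9):

$$\begin{aligned}\mathrm{KL}(P_0\|\bar P_j)&=\sum_iE_0\chi(q_j(Z_i-1))\\&\le4q_j^2\sum_iE_0\chi(Z_i-1)+q_j\sum_iE_0[Z_i;Z_i>2]\\&\le4q_jnr^2+q_j\sum_iE_0[Z_i;Z_i>2].\end{aligned} \tag{10}$$

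The first term tends to $0$.

Let $\sigma_{ij}$ be the first time $Z_i(t)$ exceeds $2$. Each one-step factor $F$ of $Z_i(t)$ is at most $\exp(a_j(1+T_t))$, so $E_0F^{1/(2a_j)}\le2\sqrt e$. It follows that $E_0[F;F>2]\le8\cdot2^{-1/(2a_j)}$. Optional stopping now gives

$$E_0[Z_i;Z_i>2]\le E_0[Z_i(\sigma_{ij});\sigma_{ij}\le n]\le4P_0(\sigma_{ij}\le n)+16n2^{-1/(2a_j)}. \tag{11}$$

The last term tends to $0$ even after summing over $i$.

The key step controls all scales $j$ at once. The process

$$S_i(t)=\sum_{u\le t}\big(\psi_i(X_u)-T_uw_u[\psi_i]\big)$$

is a $P_0$-martingale that does not depend on $j$. Its conditional variance at run $u$ is $w_u[\psi_i^2]$. With $S_i^*=\max_{t\le n}|S_i(t)|$, Doob's inequality gives $\sum_iE_0(S_i^*)^2\le4n$.

Since $\log Z_i(t)\le a_jS_i(t)$, the event $\sigma_{ij}\le n$ implies $a_j^{-1}\le S_i^*/\log2$. As $q_j=r^2a_j^{-2}$, summing a geometric series yields

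$$\sum_{j\in\mathcal J}q_j\sum_iP_0(\sigma_{ij}\le n)\le3r^2\sum_iE_0(S_i^*)^2\le12nr^2.$$

By (10) and (11), some $j$ has divergence at most $48nr^2/|\mathcal J|+o(1)$. This is below $1/10$ when $c$ is small. ∎

A certificate for $\tilde f\equiv1$ defines an honest ball of radius $U$. Under $P_0$ its diameter is at most $2\rho$ with probability at least $1-\alpha$. Lemma 4 therefore proves every lower bound in Theorem 2 except the second term in (a).

For that term we use moment matching, following Lepski, Nemirovski, and Spokoiny (1999); see also Canonne et al. (2022). We may assume $\eta\ge n^{-1/(2s)}$, since otherwise $n^{-1/2}$ dominates.

*The priors.* Let $d=\lceil\log n\rceil$ and $B=4^p$. Consider pairs of probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose first $d$ moments agree, and put $\mu_l=\int|v|^pd\nu_l$. By the minimax theorem,

$$\max_{\nu_0,\nu_1}(\mu_1-B\mu_0)=\inf_{\deg P\le d}\left[\max_{|v|\le1}(|v|^p-P(v))+\max_{|v|\le1}(P(v)-B|v|^p)\right].$$

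Suppose the bracket equals $\zeta\le1$ for some $P$. After adding a constant to $P$, we have $|v|^p\le P(v)\le B|v|^p+\zeta$. Markov's polynomial inequality gives $|P''|\le(B+1)d^4$ on $[-1,1]$, so for $0\le x\le1$,

$$2x^p-2\zeta\le P(x)+P(-x)-2P(0)\le(B+1)d^4x^2.$$

Taking $x=((B+1)d^4)^{-1/(2-p)}$ shows that $\zeta\ge\zeta_*:=x^p/2$. Thus there is a pair with $\mu_1\ge B\mu_0+\zeta_*$.

Let $b$ be the largest dyadic length not exceeding $(\eta/n)^{1/(2s+1)}$, and let $a=c_0b^s$. Then $b\le\eta$ and $n^{1/(2s+1)}\le M\le2n^{1/(2s)}$. Under prior $l$, draw the $v_i$ independently from $\nu_l$. Set

$$r=a\|\psi\|_p\big(\mu_0+\zeta_*/(2B)\big)^{1/p}.$$

Since $M\zeta_*^2\to\infty$, Chebyshev's inequality shows that, with probability $1-o(1)$, $\|f_v-1\|_p\le r$ under prior $0$ and $\|f_v-1\|_p\ge4r$ under prior $1$.

*Indistinguishability.* Every window has mass $\eta$ under every $f_v$. Hence any $\eta$-scheme can be simulated from $n$ independent draws from each window. A Poisson process with intensity $2nf_v/\eta$ supplies these, except with probability at most $\eta^{-1}e^{-cn}=o(1)$.

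The bins of this process are independent under either prior. In one bin, the likelihood ratios for coefficients $v$ and $v'$ satisfy $E_0[Z^vZ^{v'}]=e^{\lambda vv'}$, where $\lambda=2na^2b\|\psi\|_2^2/\eta\le1$. Expanding the exponential and using the matched moments gives

$$E_0\left(\int Z^v\,d(\nu_1-\nu_0)(v)\right)^2\le4\sum_{l>d}\frac1{l!}\le\frac4{d!}.$$

The two mixtures of Poisson processes thus have total variation distance at most $M/\sqrt{d!}=o(1)$.

If a certificate had slack $\rho<2r$, then $\{U<4r\}$ would have probability at least $3/4-o(1)$ under prior $0$ and at most $1/4+o(1)$ under prior $1$. This is impossible, so

$$\rho\ge2r\ge c(\eta/n)^{s/(2s+1)}(\log n)^{-4/(2-p)}.$$

This completes the proof of Theorem 2. ∎

We finally verify the pointwise rate quoted after Theorem 2. The upper bound is the first case of Lemma 1. For the lower bound, apply (9) to one bump of width $b$ and height $a=cb^s$, translated to peak at $y$. The divergence is at most $na^2\min(1,b/\eta)$. The two-point argument with $b=n^{-1/(2s)}$ and with $b=(\eta/n)^{1/(2s+1)}$ gives the two terms.

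### A.4 Proof of Theorem 3

The uniform density belongs to $H(s)\cap H(t)$. Adaptation therefore requires $r_n=O(n^{-t/(2t+1)})$ for each rate in Lemma 4. Rate (iii) gives (4), and rate (ii) gives $(p-2)t\le ps+1$.

For sufficiency we may assume $p\ge2$, since $\|\cdot\|_p\le\|\cdot\|_2$ for $p<2$. In both parts the stated condition implies $\Lambda(n^{-t/(2t+1)})=O(n)$.

Let $j_u=\lceil(\log_2n)/(2u+1)\rceil$ and $\delta_j=(2^j/n)^{1/2}$. Use $\lfloor n/2\rfloor$ CMC runs to form, for each $j_t\le j\le j_s$, the projection estimator onto piecewise polynomials of degree less than $t$ on $2^j$ equal cells. Let $\tilde f_j$ be a nearest element of the compact set $H(s)$; this at most doubles the error. Taylor's theorem and Rosenthal's inequality give the standard bound

$$E_f\|\tilde f_j-f\|_p\le C(2^{-ju}+\delta_j),\qquad f\in H(s)\cap H(u),\quad s\le u\le t. \tag{12}$$

Apply Lemma 3 to each $\tilde f_j$, using fresh runs, slack $C_1\delta_j$, and failure probability $\alpha/(4(j-j_t+1)^2)$. The total cost is at most

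$$CC_1^{-2}\sum_{l\ge0}(l+1)^42^{-l}\Lambda(\delta_{j_t}),$$

which is at most $n/2$ when $C_1$ is large.

Let $\mathcal C_n$ be the intersection of the resulting balls. All certificates succeed with probability at least $1-\alpha/2$, so $\mathcal C_n$ is honest. On that event its diameter is at most $4\|\tilde f_{j_u}-f\|_p+2C_1\delta_{j_u}$. By (12) and Markov's inequality, this is $O(n^{-u/(2u+1)})$ except with probability $\alpha/2$. ∎

### A.5 Proof of Theorem 4

Define $N\asymp n^{1/(2s+1)}$ by

$$(2\pi N)^{2s}\,\frac{2N}{n}\,\frac{s}{(s+1)(2s+1)}=Q,$$

and put $\lambda_j=(1-|j/N|^s)_+$. The claimed risk equals $2Ns/(n(s+1))$, which is asymptotic to $n^{-1}\sum_j\lambda_j$.

Under CMC, multiply the $j$th empirical Fourier coefficient by $\lambda_j$. The resulting MISE is at most $n^{-1}\sum_j\lambda_j^2+Q(2\pi N)^{-2s}$, which has the same asymptotic value.

For the lower bound, fix $\tau\in(0,1)$. For $j>0$, let $u_j(x)=\sqrt2\cos(2\pi jx)$ and $u_{-j}(x)=\sqrt2\sin(2\pi jx)$. For $\tau N\le|j|<N$, put

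$$v_j=\frac{\lambda_j}{n(1-\lambda_j)},\qquad\theta_j=((1-\tau)v_j)^{1/2}\zeta_j.$$

Here the $\zeta_j$ are independent, with a common smooth compactly supported density that has mean $0$, variance $1$, and Fisher information at most $1+\tau$. Let $f_\theta=1+\sum_j\theta_ju_j$.

For every $\theta$ in the support of the prior, $\|f_\theta-1\|_\infty=O(N/\sqrt n)=o(1)$ and $\|f_\theta-1\|_2^2=O(N/n)$. The sum $\sum_j|2\pi j|^{2s}\theta_j^2$ has mean at most $(1-\tau)Q+o(1)$ and variance $O(1/N)$. So $f_\theta\in\Sigma(s,Q)$ with probability $1-o(1)$.

Project any estimator onto an $L^2$ ball around $1$ that contains every $f_\theta$ and has squared radius $O(N/n)$. This does not increase its error at any $f_\theta$. Hence the minimax risk is at least the Bayes risk minus $o(N/n)$.

For any scheme, the score for $\theta_j$ is the sum over $t$ of $u_j(X_t)/f_\theta(X_t)$ minus its conditional mean. Since $u_j^2+u_{-j}^2=2$, the prior-averaged Fisher informations satisfy

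$$\mathcal I_j+\mathcal I_{-j}\le2n(1+o(1)),$$

however the weights are chosen. Put $B=(1+\tau)/(1-\tau)$. The van Trees inequality (Gill and Levit 1995) bounds the Bayes risk for $\theta_j$ below by $1/(\mathcal I_j+B/v_j)$.

By convexity, the pair $\pm j$ contributes at least $2(1-o(1))/(n+B/v_j)$, which is at least $2(1-o(1))\lambda_j/(Bn)$. Sum over $j$, let $n\to\infty$, and then let $\tau\to0$. ∎

## REFERENCES

Ben Abdellah, A., P. L'Ecuyer, A. B. Owen, and F. Puchhammer. 2021. "Density estimation by randomized quasi-Monte Carlo". *SIAM/ASA Journal on Uncertainty Quantification* 9:280–301.

Bull, A. D., and R. Nickl. 2013. "Adaptive confidence sets in $L^2$". *Probability Theory and Related Fields* 156:889–919.

Canonne, C. L., A. Jain, G. Kamath, and J. Li. 2022. "The price of tolerance in distribution testing". In *Conference on Learning Theory*.

Canonne, C. L., D. Ron, and R. A. Servedio. 2015. "Testing probability distributions using conditional samples". *SIAM Journal on Computing* 44:540–616.

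Efroimovich, S. Y., and M. S. Pinsker. 1982. "Estimation of square-integrable probability density of a random variable". *Problems of Information Transmission* 18:175–189.

Efromovich, S. 2004. "Density estimation for biased data". *Annals of Statistics* 32:1137–1161.

Falahatgar, M., A. Jafarpour, A. Orlitsky, V. Pichapati, and A. T. Suresh. 2015. "Faster algorithms for testing under conditional sampling". In *Conference on Learning Theory*.

Gill, R. D., and B. Y. Levit. 1995. "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound". *Bernoulli* 1:59–79.

Hong, L. J., and G. Liu. 2010. "Pathwise estimation of probability sensitivities through terminating or steady-state simulations". *Operations Research* 58:357–370.

Huber, M. 2017. "A Bernoulli mean estimate with known relative error distribution". *Random Structures & Algorithms* 50:173–182.

Ingster, Y. I. 1987. "Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics". *Theory of Probability and Its Applications* 31:333–337.

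Jamieson, K., D. Haas, and B. Recht. 2016. "On the detection of mixture distributions with applications to the most biased coin problem". arXiv:1603.08037.

L'Ecuyer, P., F. Puchhammer, and A. Ben Abdellah. 2022. "Monte Carlo and quasi-Monte Carlo density estimation via conditioning". *INFORMS Journal on Computing* 34:1729–1748.

Lee, J. C. H., and P. Valiant. 2021. "Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins". In *ACM–SIAM Symposium on Discrete Algorithms*. arXiv:1904.09228.

Lepski, O., A. Nemirovski, and V. Spokoiny. 1999. "On estimation of the $L_r$ norm of a regression function". *Probability Theory and Related Fields* 113:221–253.

Low, M. G. 1997. "On nonparametric confidence intervals". *Annals of Statistics* 25:2547–2554.

Nakayama, M. K. 2011. "Asymptotic properties of kernel density estimators when applying importance sampling". In *Proceedings of the 2011 Winter Simulation Conference*.

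Narayanan, S. 2021. "On tolerant distribution testing in the conditional sampling model". In *ACM–SIAM Symposium on Discrete Algorithms*. arXiv:2007.09895.

Robins, J., and A. van der Vaart. 2006. "Adaptive nonparametric confidence sets". *Annals of Statistics* 34:229–253.

Szarek, S. J. 1976. "On the best constants in the Khinchin inequality". *Studia Mathematica* 58:197–208.

Takács, L. 1967. *Combinatorial methods in the theory of stochastic processes*. New York: John Wiley & Sons.
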